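# A Short Proof of Uniform Inference for Projection Coefficients in Heterogeneous Distribution Regression Panels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the limit theorem of Fernández-Val, Gao, Liao and Vella for projections of heterogeneous distribution regression coefficients, and of the validity of their bootstrap bands for these projections. Units are i.i.d., $N=o(T^2)$, and the degree of heterogeneity is unrestricted. We use their moment, continuity and debiasing conditions, including some that appear only in their proof. For analytical debiasing with $L$ lags we obtain their range $NL^2=o(T^3)$, with one further condition when $NL^2$ is not $o(T^2)$. We also show that their theorem for predicted distributions fails as printed. Versions for predicted distributions and quantile effects are proved under additional centering, smoothness and variance conditions.

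## 1. Introduction

Inference in panel models with unit-specific coefficients depends on how much those coefficients vary. An average of estimated coefficients can converge at any rate between $N^{-1/2}$ and $(NT)^{-1/2}$. In distribution regression the rate can also change with the threshold. Fernández-Val, Gao, Liao and Vella (2022) (FGLV) obtain a Gaussian limit that covers all these cases. Their basic result is Theorem 5.1, on projections of the coefficients, and each of their later theorems starts from its hypotheses. Its proof uses eleven lemmas and a proposition, and verifies a bracketing central limit theorem four times.

We prove that theorem, for both kinds of outcome and both bias corrections, with three lemmas and a proposition. The same argument gives the corresponding bootstrap result, their Theorem 5.4(i). Our hypotheses include conditions that FGLV use without listing them, and one further condition for very long lag windows. Section 4.1 accounts for each difference.

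### 1.1. The argument

Three observations shorten the proof.

1. Processes whose mean oscillation on an interval is bounded by a power of its length can be added, multiplied and conditioned. Every term of the second-order expansion is built by these operations, so one elementary chaining bound handles them all.
2. The information equality and an identity for the normalizing variance deal with the unknown rate. No regimes of heterogeneity need to be distinguished.
3. The expansion is no harder when units carry fixed weights. Unit weights give the estimator, and conditioning on multinomial weights gives the bootstrap.

### 1.2. Relationship with existing literature

The closest work is FGLV, to whom the model, estimators, influence functions and target results are due. We follow the numbering of their July 2026 draft, and know of no other proof of their theorem. Inference under unknown heterogeneity in linear models was studied by Liao and Yang (2018), who use the cross-sectional bootstrap, and by Lu and Su (2023). Okui and Yanagi (2019) combine this bootstrap with the jackknife. Bands scaled by an interquartile range appear in Chernozhukov, Fernández-Val and Melly (2013).

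Our tools are classical. The second-order expansion is that of Rilstone, Srivastava and Ullah (1996). The corrections follow Hahn and Kuersteiner (2011) and Dhaene and Jochmans (2015). Lemma C.1 is an easy case of chaining with brackets (Ossiander, 1987), which we prove directly. Conditioning on bootstrap weights is used by Csörgő, Martsynyuk and Nasari (2012). The comparison of two replicates goes back to Hoeffding (1952); see Bücher and Kojadinovic (2019).

### 1.3. Notation

Limits are taken along a sequence of laws $P_T$ with $N,T\to\infty$. Positive constants $c,C$ do not depend on $T$. The Euclidean norm of an array is $|\cdot|$ and the $L^p$ norm is $\|\cdot\|_p$. The threshold $y$ ranges over a fixed compact set $\mathcal Y\subset\mathbb R$, possibly finite, and is often suppressed. Suprema are assumed measurable, and expectations appearing in definitions are assumed to exist.

All $O_P$ and $o_P$ terms are uniform in $y$. We write $X\lesssim X'$ if $X\le O_P(1)X'$ with one factor for all $i,t,y$. The symbol $\mathcal O(X')$ denotes a term whose norm is $\lesssim X'$.

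For an interval $I$, put $\operatorname{osc}_IX=\sup_{y,y'\in I\cap\mathcal Y}|X(y)-X(y')|$. A process $X$ is *regular* if, for some $C,\alpha>0$ independent of $T$,
$$E\operatorname{osc}_IX\le C|I|^\alpha\quad\text{for every interval } I .$$
The class $\mathcal R_p$ consists of the regular processes with $\|\sup_y|X(y)|\|_p\le C$. When $\mathcal Y$ is finite, the moment bound alone implies regularity.

### 1.4. Outline

Sections 2 and 3 describe the model and procedures. Section 4 states the assumptions and results. Appendices A–D contain the whole proof for projections. Appendix E treats the other functionals.

## 2. The model and objects of interest

### 2.1. The model

Let $\mathcal F_{it}$ be a filtration containing the covariates $x_{it}$, which include an intercept, and the past outcomes of unit $i$. The model is
$$\Pr(y_{it}\le y\mid\mathcal F_{it})=\Lambda(-x_{it}'\beta_i(y)),\qquad \beta_i(y)=\theta(y)z_i+\gamma_i(y),\qquad E(\gamma_i(y)\mid w_i)=0. \tag{2.1}$$
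The link $\Lambda$ is known, strictly increasing and of class $C^4$. The time-invariant variables $(\beta_i(\cdot),w_i,z_i)$ are $\mathcal F_{i1}$-measurable, and $E_i$ denotes expectation given them. The main object of interest is $\theta(\cdot)$.

### 2.2. Distributions and quantile effects

Fix a date $t$. Let $h_i$ be $x_{it}$ or a transformation of it based on unit $i$'s data, and let $g_i=g(z_i)-z_i$ for a known $g$. Put
$$f_i(b)=\Lambda(-h_i'b),\qquad \beta_i^g=\beta_i+\theta g_i,\qquad G(y)=Ef_i(\beta_i^g(y)).$$
The actual distribution $F$ is the case $h_i=x_{it}$, $g_i=0$. The quantile effect is $y_G(\tau)-y_F(\tau)$, the difference of the two $\tau$-quantiles.

## 3. Estimation and Inference

### 3.1. Estimation

**First stage.** Let $\tilde\beta_i(y)$ maximize $Q_i=T^{-1}\sum_tq_{it}$, where
$$q_{it}(b)=1\{y_{it}\le y\}\log\Lambda(-x_{it}'b)+1\{y_{it}>y\}\log[1-\Lambda(-x_{it}'b)].$$
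With derivatives evaluated at $\beta_i(y)$, define
$$A_{1i}=(E_i\nabla^2Q_i)^{-1},\quad A_{2i}=E_i\nabla^3Q_i,\quad \varpi^d_{it}=\nabla^dq_{it}-E_i\nabla^dQ_i,\quad \Delta_{di}=T^{-1/2}\sum_t\varpi_{it}^d .$$
By (2.1), the score $\psi_{it}=\nabla q_{it}=\varpi^1_{it}$ is a martingale difference. Put $Z_i=-A_{1i}\Delta_{1i}$ and
$$\bar B_i=\frac1T\sum_{|s-t|\le L}A_{1i}\Big[\varpi^2_{is}A_{1i}\psi_{it}-\tfrac12A_{2i}(A_{1i}\psi_{is}\otimes A_{1i}\psi_{it})\Big]. \tag{3.1}$$
Let $U_i$ be the same expression summed over all $s,t$, and let $B_i=E_iU_i$.

A hat on $A_{di}$ or $\varpi^d_{it}$ means that derivatives are evaluated at $\tilde\beta_i$ and $E_i$ is deleted. Inserting these in (3.1) gives $\hat B_i$. The analytical and jackknife estimators are, respectively,
$$\hat\beta_i=\tilde\beta_i-\hat B_i/T,\qquad \hat\beta_i=2\tilde\beta_i-\tfrac12(\tilde\beta_i^{(1)}+\tilde\beta_i^{(2)}).$$
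The superscripts refer to the first $T_1=\lfloor T/2\rfloor$ periods and the remaining $T_2$ periods.

**Second stage.** For weights $m=(m_1,\dots,m_N)$, write
$$\mathbb P^mX=\frac1N\sum_im_iX_i,\qquad \mathbb G^mX=\frac1{\sqrt N}\sum_im_i(X_i-EX_i).$$
Let $C_1=Ew_iw_i'$, $C_2=Ew_iz_i'$ and $S=C_1^{-1}C_2(C_2'C_1^{-1}C_2)^{-1}$. Define $\hat S^m$ by replacing $E$ with $\mathbb P^m$. The weighted two-stage least squares estimator is
$$\hat\theta^m=\mathbb P^m[\hat\beta w']\,\hat S^m .$$
With $\hat\beta_i^g=\hat\beta_i+\hat\theta^mg_i$, the distribution estimator is
$$\hat G^m=\mathbb P^m\Big[f(\hat\beta^g)+\tfrac1{2T}\operatorname{tr}\big(\nabla^2f(\hat\beta^g)\hat A_1\big)\Big].$$
We omit $m$ when all weights equal one. Values on events of vanishing probability, where an estimator may not exist, are immaterial.

### 3.2. Inference

Resampling units amounts to using weights $M\sim\mathrm{Multinomial}(N;1/N,\dots,1/N)$, independent of the data. For a scalar estimator $\hat\vartheta(y)$, let $s^*(y)$ be the bootstrap interquartile range of $\hat\vartheta^M(y)$, divided by that of $\mathcal N(0,1)$. Let $c^*$ be the bootstrap $(1-a)$-quantile of $\sup_y|\hat\vartheta^M-\hat\vartheta|/s^*$, where $0<a<1$. The band is
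$$\hat\vartheta(y)\pm c^*s^*(y),\qquad y\in\mathcal Y. \tag{3.2}$$
Bootstrap quantiles may be exact, or simulated from a number of draws tending to infinity.

## 4. Asymptotic Theory

Let $V_\psi(y,y')$ and $V_\gamma(y,y')$ be the covariance kernels of $\operatorname{vec}(Z_iw_i'S)$ and $\operatorname{vec}(\gamma_iw_i'S)$. A single argument means $y=y'$. Put
$$\Sigma_{NT}=\frac{V_\psi}{NT}+\frac{V_\gamma}N,\qquad \sigma_\eta^2(y)=N\eta'\Sigma_{NT}(y)\eta .$$
For lag-window sums we write
$$\mathcal K(u,v)=\frac1T\sum_{|s-t|\le L}u_sv_t',\qquad \mu_{it}=\operatorname{vec}(\varpi^1_{it},\varpi^2_{it}),\qquad \nu_{it}=\operatorname{vec}(1,\mu_{it},\varpi^3_{it}).$$

### 4.1. Assumptions

**Assumption 4.1 (Sampling and moment bounds).** The units are i.i.d. and satisfy (2.1).

(i) $\|\sup_y|\Delta_{di}|\|_{8+c}\le C$ for $d=1,2,3$, and $|A_{1i}|+|A_{2i}|\le C$.

(ii) With probability tending to one, all $\tilde\beta_i(y)$ exist and lie, together with all $\beta_i(y)$, in a convex set $\Theta$. Moreover,
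$$\sup_{b\in\Theta}\big(|(\nabla^2Q_i(b))^{-1}|+|\nabla^3Q_i(b)|+|\nabla^4Q_i(b)|\big)\lesssim1 .$$

(iii) $\|w_i\|_8\le C$, $w_iz_i'$ is uniformly integrable, and the eigenvalues of $C_1$ and $C_2'C_2$ lie in $[c,C]$.

(iv) $\big\|\sup_y|\gamma_i(y)w_i'|/\lambda_{\min}^{1/2}(V_\gamma(y))\big\|_4\le C$, with $0/0=0$.

**Assumption 4.2 (Continuity).**

(i) $A_{1i},A_{2i},\Delta_{1i},\Delta_{2i}$ are regular.

(ii) $\eta'\operatorname{vec}(\gamma_iw_i'S)/\sigma_\eta$ is regular, with constants independent of $\eta\ne0$.

(iii) Each entry of $\gamma_iw_i'$ is regular after division by $\sigma_\eta$ for some unit vector $\eta$, which may depend on $T$.

**Assumption 4.3 (Debiasing).** For the *jackknife*, each unit's series is stationary given its time-invariant variables. Assumptions 4.1(i)–(ii) and 4.2(i) also hold in both half panels. The conditional covariance matrices of $(\Delta_{1i},\Delta_{2i})$ in the full and half panels differ by at most $CT^{-1/2}$.

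For the *analytical correction*, $NL^2=o(T^3)$ and the following hold.

(a) $(NT)^{-1}\sum_{i,t}\kappa_{it}^4\lesssim1$, where $\kappa_{it}=1+|\psi_{it}|+\sup_\Theta(|\nabla^2q_{it}|+|\nabla^3q_{it}|)$.

(b) $\|\sup_y|\bar B_i-B_i|\|_2=o(\sqrt{T/N})$.

(c) Either $NL^2=o(T^2)$, or else (a) holds with $\sup_\Theta|\nabla^4q_{it}|$ added to $\kappa_{it}$ and $\|\sup_y|\mathcal K(\nu_i,\mu_i)|\|_2\le C(1+L/\sqrt T)$.

Assumption 4.1 is drawn from FGLV's Assumptions 5.1, 5.2 and 5.4. We spell out two things their proof uses: the Taylor segments lie in $\Theta$, and $w_iz_i'$ obeys a law of large numbers. No lower bound is placed on $V_\gamma$.

For finite $\mathcal Y$, Assumption 4.2 follows from Assumption 4.1. In general, parts (i) and (ii) are weaker than FGLV's Assumption 5.5. That assumption takes suprema over all nearby pairs of thresholds. Ours concerns one interval at a time, and so allows the score to jump at the observed outcomes.

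Part (iii) is implied by the form in which FGLV invoke Assumption 5.5(ii) in their Appendix E.1. It follows from (ii) if $\dim w_i=\dim z_i$, since $S$ is then invertible. It also follows, by Lemma A.1, if both vectors contain an intercept, since a linear combination of $S'w_i$ then equals one.

The jackknife conditions are their Assumption B.1 and the half-panel bounds used in their Lemma C.1. Their text mentions a random split, but their proof treats each half as a shorter panel with the same dependence. We therefore use consecutive halves.

Their Theorem 5.1 lists no condition on the analytical bias estimator. Some condition is needed, since the statement permits $L=0$, and their proof takes its conditions from their Lemma C.5. Our (a) is the Lipschitz hypothesis of that lemma, plus a bound on the score that it uses tacitly. Our (b) weakens its other hypothesis, which gives the rate $T^{-1/2}$.

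Their remainder bound is $LT^{-3/2}$, which is $o((NT)^{-1/2})$ only under the first alternative in (c). The second alternative is our addition and covers the rest of their printed range. It holds if the lagged cross moments are summable and their sample versions are $T^{-1/2}$-accurate in $L^2$, uniformly in $y$ and the lag. Remark B.1 shows that, under an overlap condition, FGLV's own hypotheses already imply the first alternative.

### 4.2. Theoretical Results

**Theorem 4.1 (Projection Coefficients).** *Suppose Assumptions 4.1–4.3 hold and $N=o(T^2)$.*

*(i) Fix $\eta\neq0$, and suppose $N\eta'\Sigma_{NT}(y,y')\eta/(\sigma_\eta(y)\sigma_\eta(y'))\to H_\eta(y,y')$ for all $y,y'$. Then*
$$\frac{\eta'\operatorname{vec}(\hat\theta(\cdot)-\theta(\cdot))}{[\eta'\Sigma_{NT}(\cdot)\eta]^{1/2}}\Rightarrow\mathbb W\quad\text{in }\ell^\infty(\mathcal Y),$$
*where $\mathbb W$ is a centered Gaussian process with kernel $H_\eta$.*

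*(ii) For each $y\in\mathcal Y$, $\ \Sigma_{NT}(y)^{-1/2}\operatorname{vec}(\hat\theta(y)-\theta(y))\to^d\mathcal N(0,I)$.*

**Theorem 4.2 (Bootstrap Inference).** *Fix $\eta\ne0$. Along every sequence $P_T$ satisfying Assumptions 4.1–4.3 with $N=o(T^2)$, the band (3.2) covers $\eta'\operatorname{vec}\theta(y)$ at all $y\in\mathcal Y$ with probability tending to $1-a$.*

Neither theorem needs a nonsingular limit kernel, and Theorem 4.2 does not need the kernel to converge.

For distributions, let $f_i,\dot f_i,\ddot f_i$ denote the value, gradient and Hessian at $\beta^g_i(y)$. With $\Gamma=E\dot f_ig_i'$, set
$$d_\psi=(\dot f_i+\Gamma S'w_i)'Z_i,\qquad d_\gamma=f_i-G+\gamma_i'\Gamma S'w_i,\qquad \sigma_G^2=T^{-1}\operatorname{Var}d_\psi+\operatorname{Var}d_\gamma .$$

**Assumption 4.4 (Distributions).**

(i) $|h_i|$ and $|h_i||g_i|$ are bounded in $L^8$. The first three derivatives of $\Lambda$ are bounded. The processes $\dot\Lambda(-h_i'\beta_i^g)$ and $\ddot\Lambda(-h_i'\beta_i^g)$ are regular.

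(ii) $\operatorname{Var}d_\psi\ge c$ and $d_\gamma/\sigma_G\in\mathcal R_4$.

(iii) Either $g_i=0$ or $|V_\gamma(y)|\le C\min(1,\sigma_G^2(y))$.

**Theorem 4.3 (Predicted Distributions).** *Suppose Assumptions 4.1–4.4 hold and $N=o(T^2)$. Let $b_T$ be the nonrandom bias in (E.1), and suppose*
$$\sup_y\sqrt N|b_T|/\sigma_G\to0,\qquad \operatorname{Cov}\big(d_\psi(y),d_\gamma(y')/\sigma_G(y')\big)\to0\ \text{ for all }y,y'. \tag{4.1}$$
*Then the band (3.2) for $G$ has limiting coverage $1-a$. Also, $\sqrt N(\hat G-G)/\sigma_G$ converges weakly to a centered Gaussian process with kernel*
$$\lim\frac{T^{-1}\operatorname{Cov}(d_\psi(y),d_\psi(y'))+\operatorname{Cov}(d_\gamma(y),d_\gamma(y'))}{\sigma_G(y)\sigma_G(y')},$$
*provided this limit exists.*

**Remark 4.1.** Condition (4.1) holds if $h_i$ is a function of the time-invariant variables. A predetermined $x_{it}$, however, can be correlated with earlier scores. Appendix E.2 gives a design in which this makes FGLV's Theorems 5.2(ii) and 5.4(ii) false. Theorem 4.3 and the next result therefore have stronger hypotheses than their counterparts in FGLV. We do not treat stationary distributions.

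For quantile effects, let $\mathcal Y=[y_0,y_1]$. We estimate $y_G(\tau)$ by $y_0+\int_{\mathcal Y}1\{\hat G\le\tau\}\,dy$, and likewise for $F$. For $j\in\{\psi,\gamma\}$, put
$$p_j=\frac{d_j^F(y_F)}{\dot F(y_F)}-\frac{d_j^G(y_G)}{\dot G(y_G)},\qquad\sigma_Q^2=T^{-1}\operatorname{Var}p_\psi+\operatorname{Var}p_\gamma .$$

**Theorem 4.4 (Quantile Effects).** *Let $\tau$ range over a compact set on which $y_F,y_G\in[y_0+c,y_1-c]$. Suppose that $F$ and $G$ each satisfy the hypotheses of Theorem 4.3, have $C$-Lipschitz densities bounded below by $c$ on $\mathcal Y$, and satisfy $\|d_\gamma(y)-d_\gamma(y')\|_2\le C|y-y'|$. Suppose also that $\sigma_F(y_F)+\sigma_G(y_G)\le C\sigma_Q$, and that $(p_\psi,p_\gamma,\sigma_Q)$ satisfies Assumption 4.4(ii) and the covariance condition in (4.1). Then the conclusions of Theorem 4.3 hold for the quantile effect, with $(p_\psi,p_\gamma,\sigma_Q)$ in place of $(d_\psi,d_\gamma,\sigma_G)$.*

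## 5. Conclusion

Under Assumptions 4.1–4.3 and $N=o(T^2)$, one weighted expansion yields both the Gaussian limit and the bootstrap bands for projection coefficients. For distributions at a fixed date, the same expansion reveals a further bias from predetermined covariates. Estimating that bias is left open.

## Appendix A. Technical Details

**Lemma A.1.** *(i) If $X\in\mathcal R_p$ and $1\le q<p$, then $\|\operatorname{osc}_IX\|_q\le C|I|^\alpha$ for some $\alpha>0$.*

*(ii) $\mathcal R_p$ is closed under sums and under $E_i$.*

*(iii) If $X\in\mathcal R_p$, $Y\in\mathcal R_q$ and $1/r=1/p+1/q<1$, then $XY\in\mathcal R_r$.*

*Proof.* Part (i) is interpolation between $L^1$ and $L^p$. Part (ii) follows from the triangle and Jensen inequalities. For (iii), use
$$\operatorname{osc}_I(XY)\le\sup|X|\operatorname{osc}_IY+\sup|Y|\operatorname{osc}_IX,$$
Hölder's inequality and (i). ∎

In particular, $Z_i\in\mathcal R_{8+c}$. Also $U_i\in\mathcal R_4$, because $U_i=\Psi_i(Z_i)$, where
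$$\Psi_i(e)=-A_{1i}\big[\Delta_{2i}e+\tfrac12A_{2i}(e\otimes e)\big].$$

## Appendix B. Theory for the debiased estimators

**Lemma B.1.** *Under Assumptions 4.1–4.3 and $N=o(T^2)$,*
$$\hat\beta_i-\beta_i=T^{-1/2}Z_i+T^{-1}U_i^\circ+r_i ,$$
*where the $U_i^\circ\in\mathcal R_4$ are i.i.d., $E_iU_i^\circ=0$, and $(N^{-1}\sum_i|r_i|^{4/3})^{3/4}=o_P((NT)^{-1/2})$.*

*Proof.* Let $D_i=1+\sum_d\sup_y|\Delta_{di}|$, including the half-panel terms in the jackknife case. Then $\|D_i\|_8\le C$, so $\max_iD_i=O_P(N^{1/8})=o_P(\sqrt T)$. We now drop $i$.

**Step 1: the uncorrected estimator.** The Hessian of $Q$ is negative semidefinite at $\tilde\beta$. Its eigenvalues stay away from zero on the connected set $\Theta$, so $Q$ is strongly concave there. Hence $e=\sqrt T(\tilde\beta-\beta)$ satisfies $|e|^2\lesssim e'\Delta_1$, and $|e|\lesssim D$.

Expanding $\sqrt T\nabla Q(\tilde\beta)=0$ gives
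$$0=\Delta_1+(A_1^{-1}+T^{-1/2}\Delta_2)e+\tfrac12T^{-1/2}A_2(e\otimes e)+\mathcal O(D^3/T).$$
That is, $e=Z+T^{-1/2}\Psi(e)+\mathcal O(D^3/T)$. It follows that $|e-Z|\lesssim D^2/\sqrt T$, and then that $|\Psi(e)-\Psi(Z)|\lesssim D^3/\sqrt T$. Thus
$$\tilde\beta-\beta=T^{-1/2}Z+T^{-1}U+\mathcal O(D^3T^{-3/2}). \tag{B.1}$$
The last term can be absorbed in $r$ because $N=o(T^2)$.

**Step 2: the jackknife.** Apply (B.1) to the full panel and both halves. By stationarity they share $A_1$ and $A_2$, so $T^{-1/2}Z=\sum_k(T_k/T)T_k^{-1/2}Z^{(k)}$. Since $T_k/T=1/2+O(1/T)$,
$$\hat\beta-\beta=T^{-1/2}Z+T^{-1}U^J+\mathcal O(D^3T^{-3/2}),\qquad U^J=2U-U^{(1)}-U^{(2)} .$$
Now $E_iU$ is a bounded linear function of the conditional covariance of $(\Delta_1,\Delta_2)$. Hence $|E_iU^J|\le CT^{-1/2}$, and we take $U^\circ=U^J-E_iU^J$.

**Step 3: the analytical correction.** Take $U^\circ=U-B$. By (b), it remains to show that $\hat B-\bar B$ is $o_P(\sqrt{T/N})$ in the empirical $L^{4/3}$ norm.

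The matrices $A_d,\hat A_d$ are $\mathcal O(1)$, and $|\hat A_1^{-1}-A_1^{-1}|+|\hat A_2-A_2|\lesssim D/\sqrt T$. So $|\hat A_1-A_1|\lesssim D/\sqrt T$ too. Formula (3.1) is polynomial in $(A_1,A_2)$ and linear in $\mathcal K(\mu,\mu)$. With $\varepsilon_t=\hat\mu_t-\mu_t$, this gives
$$|\hat B-\bar B|\lesssim T^{-1/2}D|\mathcal K(\mu,\mu)|+|\mathcal K(\varepsilon,\mu)|+|\mathcal K(\varepsilon,\varepsilon)| .$$
Write $\langle u\rangle^2=T^{-1}\sum_t|u_t|^2$. Then
$$|\mathcal K(u,v)|\le(2L+1)\langle u\rangle\langle v\rangle,\qquad\langle\mu\rangle\lesssim\langle\kappa\rangle,\qquad|\varepsilon_t|\lesssim\kappa_tD/\sqrt T .$$
Therefore $|\hat B-\bar B|\lesssim(L+1)T^{-1/2}\langle\kappa\rangle^2D$. By (a) and Hölder's inequality, $\langle\kappa\rangle^2D^2$ has empirical $L^{4/3}$ norm $O_P(1)$. This finishes the proof when $NL^2=o(T^2)$.

Under the second alternative in (c), expand once more. For $d=1,2$,
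$$\hat\varpi_t^d-\varpi_t^d=T^{-1/2}\big[-\Delta_d+(\varpi_t^{d+1}-T^{-1/2}\Delta_{d+1})e\big]+\mathcal O(\kappa_tD^2/T),$$
where multiplication by $e$ contracts one index. So $\varepsilon_t=\Pi\nu_t+\mathcal O(\kappa_tD^2/T)$ for a matrix $\Pi=\mathcal O(D/\sqrt T)$ that does not depend on $t$. Hence
$$|\hat B-\bar B|\lesssim T^{-1/2}D|\mathcal K(\nu,\mu)|+(L+1)T^{-1}\langle\kappa\rangle^2D^2 .$$
The empirical $L^{4/3}$ norm is $O_P(T^{-1/2}+L/T)$. This is $o_P(\sqrt{T/N})$ because $N=o(T^2)$ and $NL^2=o(T^3)$. ∎

**Remark B.1.** This comparison is not used in the proofs. FGLV's Lemma C.5 assumes that the lag-window variance estimator for $A_1\psi_t$ has $L^2$ error $O(T^{-1/2})$. The same then holds for the intercept coordinate $u_t$ of $\psi_t$, since their almost sure moment bound makes $A_1^{-1}=-E_i\Delta_1\Delta_1'$ bounded.

Suppose $\Lambda$ is a distribution function with positive density, and $\Lambda(-x_{it}'\beta_i(y))\in[c,1-c]$ at some $y$. Their lower bound on the conditional density ensures this overlap whenever $\mathcal Y$ contains an interval. Then $|u_t|$ is bounded above and away from zero.

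By the information equality, $u_t^2+\partial_{11}^2q_t$ is a bounded martingale difference. So $T^{-1}\sum_tu_t^2$ is within $O(T^{-1/2})$, in $L^2$, of the target $-(A_1^{-1})_{11}$. The rest of $\mathcal K(u,u)$ is the martingale $2T^{-1}\sum_tu_t\sum_{t-L\le s<t}u_s$, whose variance is at least $c\min(L,T)/T$. Their hypothesis therefore forces $L=O(1)$, and then $NL^2=o(T^2)$.

## Appendix C. A high-level weak convergence result

Call a sequence of nonrandom weights *admissible* if $m_i\ge0$, $\sum_im_i=N$ and $\sum_im_i^8=O(N)$. Besides Lyapunov's theorem, we use three standard facts.

- **(F1)** If $V_{ij}$ are independent over $i$, $|V_{ij}|\le b$ and $N^{-1}\sum_iEV_{ij}^2\le s^2$, then
$$E\max_{j\le J}\Big|N^{-1/2}\sum_i(V_{ij}-EV_{ij})\Big|\le C\big(s\sqrt{\log2J}+bN^{-1/2}\log2J\big).$$
This is Bernstein's inequality for a finite maximum (van der Vaart and Wellner, 1996, Lemmas 2.2.9–2.2.10).
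- **(F2)** Convergence of finite-dimensional laws and asymptotic equicontinuity imply weak convergence in $\ell^\infty(\mathcal Y)$ to a limit with continuous paths (ibid., Section 1.5).
- **(F3)** For a bounded separable centered Gaussian process $\mathbb W$ with unit variances, $\sup|\mathbb W|$ has a continuous distribution function (Chernozhukov, Chetverikov and Kato, 2014, Corollary 2.1).

**Lemma C.1.** *Let $X_i\in\mathcal R_p$ be i.i.d. with $p>2$, and let $m$ be admissible. Then $\mathbb G^mX$ is asymptotically equicontinuous and uniformly $O_P(1)$.*

*Proof.* We may take $X$ scalar, $p\le8$ and $\mathcal Y\subset[0,1)$. By Lemma A.1, $\|\operatorname{osc}_IX\|_2\le C|I|^\alpha$. Put
$$\epsilon_N=N^{1/p-1/2},\qquad Y_i=m_iX_i1\{m_i\sup|X_i|\le N^{1/p}\},\qquad \mathbb GY=N^{-1/2}\sum_i(Y_i-EY_i).$$
The truncation is negligible:
$$E\sup|\mathbb G^mX-\mathbb GY|\le2N^{1/p-3/2}\sum_iE(m_i\sup|X_i|)^p\le C\epsilon_N .$$

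Choose a point of $\mathcal Y$ in each dyadic interval that meets $\mathcal Y$. Let $\pi_jy$ be the point chosen in the interval of length $2^{-j}$ containing $y$. Put $K=\lceil\alpha^{-1}\log_2N\rceil$. If $y$ lies in the level-$K$ interval $I$, then
$$|\mathbb GY(y)-\mathbb GY(\pi_Ky)|\le|\mathbb G\operatorname{osc}_IY|+2N^{-1/2}\sum_iE\operatorname{osc}_IY_i\le|\mathbb G\operatorname{osc}_IY|+CN^{-1/2}.$$

For $1\le k\le K$ and $|y-y'|\le2^{-k}$, join $\pi_Ky$ to $\pi_Ky'$ by the chain $\pi_Ky,\dots,\pi_ky,\pi_ky',\dots,\pi_Ky'$. At level $j$ there are at most $3\cdot2^j$ possible links, each of length at most $2^{1-j}$. Apply (F1) at each level, and to the at most $2^K$ oscillations. This gives
$$E\sup_{|y-y'|\le2^{-k}}|\mathbb G^mX(y)-\mathbb G^mX(y')|\le C\sum_{j\ge k}2^{-\alpha j}\sqrt j+C\epsilon_NK^2 .$$
Let $N\to\infty$ and then $k\to\infty$ to obtain equicontinuity. Chebyshev's inequality on a finite net then gives boundedness. ∎

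**Proposition C.1.** *Let $(d_{\psi,i},d_{\gamma,i})$ be i.i.d. pairs of scalar processes. Put*
$$\sigma^2=T^{-1}\operatorname{Var}d_\psi+\operatorname{Var}d_\gamma,\qquad \xi=(T^{-1/2}d_\psi+d_\gamma)/\sigma .$$
*Assume $d_\psi,\,d_\gamma/\sigma\in\mathcal R_4$ and $\operatorname{Var}d_\psi\ge c$. Then:*

*(i) $\xi\in\mathcal R_4$.*

*Assume further that $\operatorname{Var}\xi(y)\to1$ for each $y$ and that, for every admissible $m$,*
$$\sqrt N(\hat\vartheta^m-\vartheta)/\sigma=\mathbb G^m\xi+o_P(1). \tag{C.1}$$

*(ii) If the covariance kernel of $\xi$ converges to $H$, then $W=\sqrt N(\hat\vartheta-\vartheta)/\sigma$ converges weakly to a centered Gaussian process $\mathbb W$ with kernel $H$.*

*(iii) The band (3.2) has limiting coverage $1-a$.*

*Proof.* (i) The nonrandom function $\rho=T^{-1/2}/\sigma$ satisfies
$$\rho^2=\frac{1-\operatorname{Var}(d_\gamma/\sigma)}{\operatorname{Var}d_\psi}.$$
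Both variances are bounded and Hölder continuous, uniformly in $T$, by Lemma A.1(i). So $\rho\in\mathcal R_\infty$, and $\xi=\rho d_\psi+d_\gamma/\sigma\in\mathcal R_4$.

(ii) Combine Lyapunov's theorem, Lemma C.1 and (F2).

(iii) By (i), the kernels of $\xi$ are bounded and equicontinuous. By Arzelà–Ascoli and a subsequence argument, we may assume that they converge. Let $M,M'$ be independent multinomial weights. Put $W^*=\sqrt N(\hat\vartheta^M-\hat\vartheta)/\sigma$, and define $W^{**}$ from $M'$ in the same way.

First replace $M,M'$ by admissible $m,m'$ for which the Gram matrix of $N^{-1/2}(m-1)$ and $N^{-1/2}(m'-1)$ tends to the identity. By (C.1),
$$(W^*,W^{**})=N^{-1/2}\sum_i(m_i-1,\,m_i'-1)(\xi_i-E\xi_i)+o_P(1).$$
As in (ii), this pair converges to two independent copies of $\mathbb W$.

The convergence holds along every such sequence. It is therefore uniform over pairs with $\sum_i(m_i^8+m_i'^8)\le KN$ and Gram matrix within $N^{-1/4}$ of the identity. The pair $(M,M')$ belongs to this set with probability at least $1-C/K-o(1)$. Indeed, $EM_i^8\le C$, while $\sum_i(M_i-1)^2$ and $\sum_i(M_i-1)(M_i'-1)$ have means $N-1$ and $0$ and variances at most $2N$. Letting $K\to\infty$ proves the same convergence unconditionally.

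Let $E^*$ denote bootstrap expectation. For bounded continuous $\phi$ with $E\phi(\mathbb W)=0$,
$$E\,[E^*\phi(W^*)]^2=E\,\phi(W^*)\phi(W^{**})\to0 .$$
Simulation adds only a vanishing variance term. Thus the bootstrap law of $W^*$ converges in probability to that of $\mathbb W$.

Next fix a small $\epsilon>0$. Choose a map $\pi$ from $\mathcal Y$ to a finite subset such that $\limsup P(\sup|W^*-W^*\circ\pi|>\epsilon)<\epsilon^2$. By Markov's inequality, with probability eventually at least $1-\epsilon$, this event has bootstrap probability at most $\epsilon$. In that case, for every $y$, the bootstrap $u$-quantile of $W^*(y)$ lies within $\epsilon$ of the interval between the $(u-\epsilon)$- and $(u+\epsilon)$-quantiles of $W^*(\pi y)$. These finitely many quantiles converge to standard normal ones. Taking $u=1/4,3/4$ and $\epsilon\to0$ gives
$$\sup_y|\sqrt Ns^*/\sigma-1|\to_P0 .$$

Consequently the law of $\sup|\hat\vartheta-\vartheta|/s^*$ and the bootstrap law defining $c^*$ both converge to that of $\sup|\mathbb W|$. By (F3), there are $t_\pm$ with $P(\sup|\mathbb W|\le t_\pm)=1-a\pm\epsilon$. Then $P(t_-\le c^*\le t_+)\to1$, so the coverage is asymptotically within $\epsilon$ of $1-a$. ∎

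## Appendix D. Proof of Theorems 4.1 and 4.2

**Step 1: the scale.** Write a unit vector as $\eta=\operatorname{vec}\mathsf H$, and put $u_i=\mathsf HS'w_i$. Then $\eta'\operatorname{vec}(Xw_i'S)=u_i'X$ for every vector $X$. Since $S'C_1S=(C_2'C_1^{-1}C_2)^{-1}$, we have $E|u_i|^2\ge c$.

The martingale property and the information equality give $E_i\Delta_{1i}\Delta_{1i}'=-A_{1i}^{-1}$, and hence $E_iZ_i\Delta_{1i}'=I$. Therefore
$$c\le E|u_i|^2=E[(u_i'Z_i)(u_i'\Delta_{1i})]\le C\|u_i'Z_i\|_2 .$$
Also $\|u_i'Z_i\|_4\le C$. So the eigenvalues of $V_\psi(y)$ are bounded above and away from zero. Assumption 4.1(iv) gives $|V_\gamma(y)|\le C\lambda_{\min}(V_\gamma(y))$. Thus, uniformly in $y$ and in unit vectors $\eta$,
$$\sigma_\eta(y)\asymp\omega(y):=\big[T^{-1}+\lambda_{\min}(V_\gamma(y))\big]^{1/2}. \tag{D.1}$$

**Step 2: the expansion.** Let $m$ be admissible. Truncation and Chebyshev's inequality, with Assumption 4.1(iii), give $\hat S^m=S+o_P(1)$. Since $\mathbb P^m[zw']\hat S^m=I$, Lemma B.1 yields
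$$\sqrt N(\hat\theta^m-\theta)=\Big\{T^{-1/2}\mathbb G^m[Zw']+\mathbb G^m[\gamma w']+T^{-1}\mathbb G^m[U^\circ w']+\sqrt N\,\mathbb P^m[rw']\Big\}\hat S^m .$$
Here we used that $Z_iw_i'$, $\gamma_iw_i'$ and $U_i^\circ w_i'$ have mean zero.

By Lemma A.1, $Z_iw_i'\in\mathcal R_4$ and $U_i^\circ w_i'\in\mathcal R_{8/3}$. By Assumptions 4.1(iv) and 4.2(iii), each normalized entry of $\gamma_iw_i'$ is in $\mathcal R_4$. Lemma C.1 and (D.1) therefore show that the first two terms are $O_P(\omega)$ and the third is $O_P(T^{-1})$. The fourth is $o_P(T^{-1/2})$, by Hölder's inequality with exponents $8,8,4/3$ for $m_i,w_i,r_i$. Hence
$$\sqrt N(\hat\theta^m-\theta)=\mathbb G^m\big[(T^{-1/2}Z+\gamma)w'S\big]+o_P(\omega)=O_P(\omega). \tag{D.2}$$

**Step 3: the limits.** Apply Proposition C.1 with $d_\psi=u_i'Z_i$ and $d_\gamma=u_i'\gamma_i$, so that $\sigma=\sigma_\eta$. Its regularity and variance hypotheses follow from Step 1 and Assumptions 4.1(iv) and 4.2(ii). Expansion (C.1) follows from (D.1) and (D.2). The two processes are uncorrelated because $E_iZ_i=0$. So $\xi$ has unit variance and kernel $N\eta'\Sigma_{NT}(y,y')\eta/(\sigma_\eta(y)\sigma_\eta(y'))$. This proves Theorems 4.1(i) and 4.2.

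For Theorem 4.1(ii), the centered i.i.d. vectors
$$(N\Sigma_{NT}(y))^{-1/2}\operatorname{vec}\big[(T^{-1/2}Z_i+\gamma_i)w_i'S\big]$$
have identity covariance. By (D.1) they have bounded fourth moments, and $|(N\Sigma_{NT}(y))^{-1/2}|\le C/\omega(y)$. Lyapunov's theorem and (D.2) finish the proof. ∎

## Appendix E. Proof of Theorems 4.3 and 4.4

### E.1. Predicted distributions

Put $R_i=D_i+|h_i|+|h_i||g_i|+\sup|U_i^\circ|^{1/2}$. Then $\|R_i\|_8\le C$ and $R_i\lesssim\sqrt T$. Let $\delta=|\hat\theta^m-\theta|$, or $\delta=0$ in the case $g_i=0$. By (D.2) and Assumption 4.4, $\delta\lesssim N^{-1/2}\min(1,\sigma_G)$.

Remove $r_i$ using the Lipschitz bounds on $\Lambda$ and $\ddot\Lambda$, and then apply Taylor's formula. The $i$th summand of $\hat G^m$ becomes
$$f_i+T^{-1/2}\dot f_i'Z_i+\dot f_i'(\hat\theta^m-\theta)g_i+T^{-1}X_i+\mathcal O\big(R_i|r_i|+R_i^6T^{-3/2}+R_i^3\delta(T^{-1/2}+\delta)\big),$$
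where
$$X_i=\dot f_i'U_i^\circ+\tfrac12\operatorname{tr}\big[\ddot f_i(Z_iZ_i'+A_{1i})\big].$$
By Hölder's inequality, the weighted average of the remainder is $o_P(\sigma_G/\sqrt N)$.

Lemma A.1 gives $d_\psi\in\mathcal R_4$, $\dot f_ig_i'\in\mathcal R_8$, and $X_i\in\mathcal R_p$ for some $p>2$. By Lemma C.1, we may replace $\mathbb P^mX$ by $EX_i$ and $\mathbb P^m[\dot fg']$ by $\Gamma$. Substituting (D.2) now proves (C.1) for $\hat\vartheta=\hat G$ and $\vartheta=G+b_T$, where
$$b_T=T^{-1/2}E\dot f_i'Z_i+T^{-1}EX_i . \tag{E.1}$$
Proposition C.1 and (4.1) give Theorem 4.3. ∎

If $h_i$ is a function of the time-invariant variables, both quantities in (4.1) vanish. This is because $E_iZ_i=E_iU_i^\circ=0$ and $E_iZ_iZ_i'=-A_{1i}$.

### E.2. The bias condition cannot be dropped

Let $v_{it}$ be independent fair signs, and let $\mathcal F_{it}=\sigma(v_{is}:s\le t)$. Set
$$y_{it}=v_{it}v_{i,t+1},\qquad x_{it}=(1,y_{i,t-1},v_{it})',\qquad w_i=z_i=1 .$$
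Then (2.1) holds at $y=-1$ with the logistic link and $\beta_i=0$. This is the homogeneous case, which FGLV explicitly allow.

The data are bounded, stationary and finitely dependent, and $Ex_{it}x_{it}'=I$. Our Assumptions 4.1–4.4, and those of FGLV, hold for the jackknife and for $L=2$. For Assumption 4.1(ii), take $\Theta$ to be the unit ball and use concavity and $\max_iD_i=o_P(\sqrt T)$.

For $F$ at a fixed date $t\ge2$,
$$Z_i=2T^{-1/2}\sum_sx_{is}y_{is},\qquad\dot f_i=-x_{it}/4,\qquad\ddot f_i=0,\qquad d_\gamma=0 .$$
Since $v_{is}y_{is}=v_{i,s+1}$, we have $Ex_{it}'x_{is}y_{is}=1\{s=t-1\}$. Hence $E\dot f_i'Z_i=-1/(2\sqrt T)$.

Delete from the time sums the boundedly many terms involving $v_{i,t-1}$ or $v_{it}$. This changes $Z_i$ and $U_i^\circ$ by $O(T^{-1/2})$ in $L^2$, and makes them independent of $x_{it}$. So $EX_i=O(T^{-1/2})$ and $\operatorname{Var}d_\psi\to3/4$. Section E.1 gives
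$$\hat F-F=-\frac1{2T}+O_P((NT)^{-1/2}).$$
The normalizer is of order $(NT)^{-1/2}$, and so is the width of the band, by the proof of Proposition C.1. If $N=\lfloor T^{3/2}\rfloor$, the standardized estimator diverges and the coverage tends to zero.

### E.3. Quantile effects

Fix admissible weights and either distribution, say $G$. By Section E.1, (4.1) and Lemma C.1, $\hat G^m=G+N^{-1/2}\sigma_GW$. Here $W=\mathbb G^m\xi+o_P(1)$ is uniformly $O_P(1)$ and asymptotically equicontinuous.

Put $q=y_G(\tau)$. The hypotheses and $d_\psi\in\mathcal R_4$ give $\sigma_G\le C$ and
$$|\sigma_G(y)-\sigma_G(q)|\le C|y-q|+C\sigma_G(q)|y-q|^\alpha .$$
So, uniformly in $y$ and $\tau$, and for some $\bar y$ between $y$ and $q$,
$$\hat G^m(y)-\tau=(y-q)\big[\dot G(\bar y)+o_P(1)\big]+N^{-1/2}\sigma_G(q)\big[W(y)+O_P(|y-q|^\alpha)\big].$$
This has the sign of $y-q$ outside a window of width $O_P(\sigma_G(q)/\sqrt N)$ around $q$. Inside the window, the two brackets equal $\dot G(q)+o_P(1)$ and $W(q)+o_P(1)$. Integrating $1\{\hat G^m\le\tau\}$ shows that the estimated quantile is
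$$q-N^{-1/2}\sigma_G(q)\big[W(q)/\dot G(q)+o_P(1)\big].$$

Subtract the corresponding expansion for $F$ and use $\sigma_F(y_F)+\sigma_G(y_G)\le C\sigma_Q$. This gives (C.1) for $(p_\psi,p_\gamma)$. The quantile functions and densities are Lipschitz, so $p_\psi\in\mathcal R_4$. Proposition C.1 proves Theorem 4.4. ∎
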